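\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\dl}{\delta}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\CE}{\mathcal E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CK}{\mathcal K}
\newcommand{\CL}{\mathcal L}
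\newcommand{\CU}{\mathcal U}
\newcommand{\CY}{\mathcal Y}
\newcommand{\SG}{\mathscr G}
\newcommand{\sA}{\mathsf A}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sW}{\mathsf W}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\wdh}{\widehat}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{A sharp coupling threshold for time-inconsistent linear-quadratic mean-field games with monotone weights in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear-quadratic mean-field games in Hilbert spaces whose cost depends on the initial time. Suppose that the cost weights are nondecreasing in the initial time and change with it by at most a factor $\kappa$. Suppose also that the interaction operators do not depend on the initial time and, relative to the weights, are symmetric and lie between $\theta_-\le0$ and $\theta_+\in[0,1)$. We prove that an affine closed-loop equilibrium exists and is unique, for every state equation and every horizon, provided that
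\[
(\sqrt\kappa-1)(1-\theta_-)\le(\sqrt\kappa+1)(1-\theta_+).
\]
Whenever this inequality fails, we construct a finite-dimensional game in the same class for which both existence and uniqueness fail. For this class, this determines exactly when the uniform Riccati bound assumed in a recent theorem of Qian can be removed. For nondecreasing weights and under a compactness condition on the dynamics, we also prove well-posedness for all coupling strengths outside a discrete set.
\end{abstract}

\section{Introduction}
When the cost of a control problem depends on the time at which it is evaluated, a plan that is optimal today is in general no longer optimal tomorrow. Non-exponential discounting is the standard example. One then regards the controller as a family of successive selves and looks for a feedback from which no self gains by deviating over an infinitesimal period. This equilibrium approach is developed in Bj\"ork, Khapko, and Murgoci \cite{BKM17} and Yong \cite{Yon12}; an open-loop version is due to Hu, Jin, and Zhou \cite{HJZ12}.

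For linear-quadratic (LQ) problems, closed-loop equilibria are described by a Riccati equation with two time variables. When the weights are nondecreasing in the initial time, this equation was solved by Yong \cite{Yon17} in finite dimensions and by Dou and L\"u \cite{DL20} for stochastic evolution equations. Both works use multiperson differential games. Ma and Wang \cite{MW24} gave a direct proof in finite dimensions.

In a mean-field game (MFG) \cite{HMC06,LL07}, the agent also reacts to the population, and the population flow must agree with the flow that her strategy produces. Time-consistent LQ MFGs in Hilbert spaces were solved on arbitrary horizons, under a sign condition on the interaction, by Federico, Ghilli, and Gozzi \cite{FGG25}; see Liu and Firoozi \cite{LF24,LF26} for other dynamics and for common noise. Nonlinear time-inconsistent mean-field models have been treated by fixed point and contraction arguments \cite{MZ20}, by entropy regularization \cite{BWYZ26}, and by set-valued methods for relaxed strategies \cite{WZ26}.

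The closest work to ours is that of Qian \cite{Qia26}, who introduced time-inconsistent LQ MFGs in Hilbert spaces and derived their forward-backward equilibrium system. The main result there, \cite[Theorem 2.7]{Qia26}, gives a unique mild solution and a closed-loop equilibrium under three hypotheses:
\begin{itemize}
\item[(H1)] the weights and the interaction operators are nondecreasing in the initial time;
\item[(H2)] the interaction satisfies the sign condition of \cite{FGG25};
\item[(H3)] for every partition of the time interval, the nonsymmetric Riccati equations that decouple the multiperson game are solvable, with a bound independent of the partition.
\end{itemize}
The last hypothesis concerns solutions rather than data. Apart from the time-consistent case, it is verified in \cite[Proposition 5.3]{Qia26} only when the horizon or the coupling is small, and the admissible coupling decays at least exponentially with the horizon and the norms of the coefficients.

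This raises the question of whether (H3) is needed, and if so, how much coupling can be allowed without it. We answer it in terms of the factor $\kappa$ by which the weights change with the initial time.

Our results are the following. First, for monotone weights we replace (H2) and (H3) by pointwise inequalities on the cost which do not involve the state equation (Theorem~\ref{thm:general}). As a consequence, if (H1) and (H2) hold and the interaction operators are self-adjoint, independent of the initial time, and of norm at most $\sigma$, then (H3) can be deleted as soon as
\begin{equation}\label{intro}
\sigma(\sqrt\kappa-1)\le2 .
\end{equation}
For $\kappa=1$ this is no restriction, in agreement with \cite{FGG25}. Theorem~\ref{thm:main} gives a two-sided form of \eqref{intro} that also covers attraction toward the mean, which (H2) excludes. Second, the threshold is exact: whenever it is exceeded, some game in the class has no equilibrium for most initial means and infinitely many for the initial mean zero. In particular, (H1) and (H2) alone do not suffice. Third, for monotone weights and under a compactness condition on the dynamics, such failures occur only at isolated coupling strengths (Theorem~\ref{thm:generic}). Throughout, equilibria are affine feedbacks, and uniqueness is proved for the equilibrium within that class as well as for the equilibrium system.

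Our proof uses neither the multiperson game nor a decoupling Riccati equation. It starts from the fact that, for monotone weights, the equilibrium cost is at most the cost of any control evaluated with the undiscounted weights. This principle underlies the a priori bounds in \cite{Yon17,DL20,MW24}. Its discrete counterpart is the theorem of Kleinberg, Oren, and Raghavan \cite[Theorem 2.1]{KOR16} that a sophisticated agent pays at most her bias factor times the optimal cost. We keep the coercive remainder in this inequality and compare the equilibrium control with a suitable, possibly negative, multiple of itself. This step was suggested by the use of the identity $\|P\|=\|I-P\|$ for oblique projections in Xu and Zikatanov \cite{XZ03}. The counterexamples rest on the classical fact that a strictly triangular matrix can be nearly self-adjoint; see Kahan \cite{Kah73}.

Section~\ref{sec:math} formulates the game and states the results. Section~\ref{sec:agent} studies the representative agent and proves the comparison inequality. Section~\ref{sec:exist} establishes existence and uniqueness, and Section~\ref{sec:sharp} proves that the threshold is sharp.

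\section{Mathematical Formulation and Main Results}\label{sec:math}
\subsection{Notation}
Let $W$ be a real Brownian motion on $(\Omega,\CF,\PP)$ with augmented natural filtration $\{\CF_t\}$, and write $\EE_t=\EE[\,\cdot\,|\CF_t]$. Let $H$ and $U$ be real separable Hilbert spaces. We write $\CL(H)$, $\bS(H)$, and $\bS^+(H)$ for the bounded, self-adjoint, and nonnegative self-adjoint operators. Vector and operator norms are denoted by $|\cdot|$, and supremum norms in time by $|\cdot|_\infty$. Operator-valued functions are called measurable if they are strongly measurable. Fix $T>0$ and set
\[
\Xi:=\{(s,t):0\le t\le s\le T\},\qquad \CY:=C([0,T];H).
\]
The space of square integrable, progressively measurable, $U$-valued controls on $[t,T]$ is $\CU[t,T]$. The letter $c$ denotes a constant and $w$ a modulus of continuity; both may change from line to line.

\subsection{Mathematical Formulation}
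We use the model of \cite{Qia26}. The state is the mild solution (see \cite{DZ92}) of
\begin{equation}\label{see}
dX=[(A+A_1)X+Bu]\,ds+[CX+Du]\,dW(s),\qquad X(t)=x\in L^2_{\CF_t}(\Omega;H),
\end{equation}
where $A$ generates a $C_0$-semigroup, and $A_1,C:[0,T]\to\CL(H)$ and $B,D:[0,T]\to\CL(U;H)$ are bounded and measurable. Given a flow of population means $y\in\CY$, the cost is
\begin{align*}
J^y(t,x;u):=\frac12\EE_t\Big\{&\int_t^T\big[\qv{Q(s,t)X,X}+\qv{R(s,t)u,u}\\
&\qquad+\qv{\bar Q(s,t)(X-\bar S(s,t)y),X-\bar S(s,t)y}\big]ds+\qv{F(t)X(T),X(T)}\\
&+\qv{\bar F(t)(X(T)-\bar G(t)y(T)),X(T)-\bar G(t)y(T)}\Big\}.
\end{align*}
All coefficients of the cost are norm continuous on $\Xi$ or $[0,T]$. The \emph{weights} $Q,\bar Q,F,\bar F$ take values in $\bS^+(H)$, and the weight $R$ takes values in $\bS(U)$ with $R\ge\dl I$ for some $\dl>0$. The \emph{interaction operators} $\bar S,\bar G$ take values in $\CL(H)$; unlike in \cite{Qia26}, they need not be self-adjoint. A \emph{game} is a set of data with these properties.

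A \emph{strategy} is a pair of bounded measurable functions $\Theta:[0,T]\to\CL(H;U)$ and $\Phi:[0,T]\to U$, identified up to null sets. It generates the control $\wdh u=-\Theta\wdh X+\Phi$, where $\wdh X$ is the closed-loop state. Put $A_\Theta:=A_1-B\Theta$ and $C_\Theta:=C-D\Theta$. If $\wdh X$ starts at time $0$ with mean $z_0$, its mean is the mild solution of
\begin{equation}\label{eq-z}
\dot z=(A+A_\Theta)z+B\Phi,\qquad z(0)=z_0 .
\end{equation}

\begin{definition}\label{def:eq}
A strategy $(\Theta,\Phi)$ is a \emph{closed-loop equilibrium} with initial mean $z_0\in H$ if, with $z$ given by \eqref{eq-z}, for all $t\in[0,T)$, $x\in L^2_{\CF_t}(\Omega;H)$, and $u\in\CU[t,T]$,
\begin{equation}\label{eq-J}
\liminf_{\e\to0^+}\frac{J^z(t,x;u^\e)-J^z(t,x;\wdh u)}{\e}\ge0,\qquad\PP\text{-a.s.}
\end{equation}
Here $\wdh u$ is generated by $(\Theta,\Phi)$ from $(t,x)$, while $u^\e$ equals $u$ on $[t,t+\e)$ and is generated by $(\Theta,\Phi)$ afterward.
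\end{definition}

To write the equilibrium system, set
\[
\wdh Q:=Q+\bar Q,\qquad \wdh F:=F+\bar F,\qquad M:=-\bar Q\bar S,\qquad M_T:=-\bar F\bar G .
\]
For $(s,t)\in\Xi$, consider the backward equations
\begin{align}
-\partial_s\Ga&=\Ga(A+A_\Theta)+(A+A_\Theta)^*\Ga+C_\Theta^*\Ga C_\Theta+\wdh Q+\Theta^*R\Theta,& \Ga(T,t)&=\wdh F(t),\label{eq-Ga}\\
-\partial_s\ga&=(A+A_\Theta)^*\ga+(\Ga B+C_\Theta^*\Ga D-\Theta^*R)\Phi+Mz,& \ga(T,t)&=M_T(t)z(T).\label{eq-ga}
\end{align}
In the differential equations, $\Ga,\ga,\wdh Q,R,M$ are evaluated at $(s,t)$ and the other functions at $s$. With
\[
K(s,t):=R(s,t)+D^*\Ga(s,t)D,\qquad L(s,t):=B^*\Ga(s,t)+D^*\Ga(s,t)C,
\]
the feedback relations are, for a.e.\ $s$,
\begin{align}
\Theta(s)&=K(s,s)^{-1}L(s,s),\label{def-Th}\\
\Phi(s)&=-K(s,s)^{-1}B(s)^*\ga(s,s).\label{def-Ph}
\end{align}
We call \eqref{eq-Ga}, \eqref{def-Th} the \emph{Riccati equation}, and \eqref{eq-z}, \eqref{eq-ga}, \eqref{def-Ph} the \emph{forward-backward system}. Solutions are mild, as in \cite[Definition 2.6]{Qia26}. That is, $\Ga:\Xi\to\bS^+(H)$ and $\ga:\Xi\to H$ are bounded and strongly continuous in $s$, $z\in\CY$, $(\Theta,\Phi)$ is a strategy, and the variation of constants formulas hold. For \eqref{eq-Ga}, the formula reads
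\begin{align*}
\Ga(s,t)x={}&e^{(T-s)A^*}\wdh F(t)e^{(T-s)A}x\\
&+\int_s^Te^{(r-s)A^*}\big[\Ga A_\Theta+A_\Theta^*\Ga+C_\Theta^*\Ga C_\Theta+\wdh Q+\Theta^*R\Theta\big](r,t)\,e^{(r-s)A}x\,dr .
\end{align*}

\begin{definition}
A game is \emph{well posed} if the Riccati equation has a unique mild solution and, for every $z_0\in H$, the forward-backward system has a unique mild solution and the resulting $(\Theta,\Phi)$ is the unique closed-loop equilibrium with initial mean $z_0$.
\end{definition}

\subsection{Main Results}
Let $\kappa\ge1$ and $\theta_-\le0\le\theta_+<1$. We denote by $\SG(\kappa,\theta_-,\theta_+)$ the class of games with the following two properties.
\begin{itemize}
\item[(G1)] The weights $Q,\bar Q,R,F,\bar F$ are nondecreasing in $t$, and
\[
\zeta(s,s)\le\kappa\,\zeta(s,0)\quad(\zeta=Q,\bar Q,R;\ s\in[0,T]),\qquad \zeta(T)\le\kappa\,\zeta(0)\quad(\zeta=F,\bar F).
\]
\item[(G2)] $\bar S(s,t)=\bar S(s)$ and $\bar G(t)=\bar G$ do not depend on $t$. The operators $\bar Q(s,s)\bar S(s)$ and $\bar F(T)\bar G$ are self-adjoint, and
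\[
\theta_-\bar Q(s,s)\le\bar Q(s,s)\bar S(s)\le\theta_+\bar Q(s,s),\qquad \theta_-\bar F(T)\le\bar F(T)\bar G\le\theta_+\bar F(T).
\]
\end{itemize}
No further restriction is placed on $H,U,T,A,A_1,B,C,D$, or $\dl$.

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$ and $\theta_-\le0\le\theta_+<1$.
\begin{itemize}
\item[\rm(i)] Every game in $\SG(\kappa,\theta_-,\theta_+)$ is well posed if
\begin{equation}\label{threshold}
(\sqrt\kappa-1)(1-\theta_-)\le(\sqrt\kappa+1)(1-\theta_+).
\end{equation}
\item[\rm(ii)] If \eqref{threshold} fails, then for every $T>0$ there is a game in $\SG(\kappa,\theta_-,\theta_+)$, with $\dim H<\infty$, $U=\rr$, and $A=A_1=C=0$, $D=0$, which has infinitely many closed-loop equilibria for $z_0=0$ and none for $z_0$ outside a proper subspace of $H$. The same holds for mild solutions of its forward-backward system.
\end{itemize}
\end{theorem}

\begin{rem}
In \cite{Qia26}, $\bar S$ and $\bar G$ are self-adjoint, and (H2) requires $-\bar Q\bar S\in\bS^+(H)$ on the diagonal and $-\bar F\bar G\in\bS^+(H)$. The two factors in each product then commute. If $\bar S$ and $\bar G$ are independent of $t$ and have norm at most $\sigma$, it follows that (G2) holds with $\theta_-=-\sigma$ and $\theta_+=0$, and \eqref{threshold} becomes \eqref{intro}. For these values of $\theta_\pm$, the game constructed for (ii) satisfies (H1) and (H2). Hence the constant $2$ in \eqref{intro} is optimal for every $\kappa>1$.
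\end{rem}

Part (i) follows from a more general result, which allows nonsymmetric interactions that depend on the initial time. Terms of the cost that involve only the population mean do not affect equilibria, so we may choose them freely. Given norm continuous $N:\Xi\to\bS(H)$ and $N_T:[0,T]\to\bS(H)$, define for $x,y\in H$
\begin{equation}\label{qg}
\begin{aligned}
q(s,t;x,y)&:=\qv{\wdh Q(s,t)x,x}+2\qv{M(s,t)y,x}+\qv{N(s,t)y,y},\\
g(t;x,y)&:=\qv{\wdh F(t)x,x}+2\qv{M_T(t)y,x}+\qv{N_T(t)y,y}.
\end{aligned}
\end{equation}

\begin{ass}\label{ass}
We consider the following conditions.
\begin{itemize}
\item[\rm(A1)] $\wdh Q(s,t)$, $R(s,t)$, and $\wdh F(t)$ are nondecreasing in $t$.
\item[\rm(A2)] There are $N$, $N_T$, and a real number $a\ne1$ such that $q$ and $g$ are nondecreasing in $t$ and, for all $s\in[0,T]$ and $x\in H$,
\begin{gather}
a^2\wdh Q(s,s)\le\wdh Q(s,0),\qquad a^2R(s,s)\le R(s,0),\qquad a^2\wdh F(T)\le\wdh F(0),\label{A2a}\\
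q(s,s;ax,x)\le q(s,0;x,x),\qquad g(T;ax,x)\le g(0;x,x).\label{A2b}
\end{gather}
\end{itemize}
\end{ass}

\begin{theorem}\label{thm:general}
Every game satisfying {\rm(A1)} and {\rm(A2)} is well posed.
\end{theorem}

\begin{cor}\label{cor}
A game is well posed in each of the following cases.
\begin{itemize}
\item[\rm(i)] {\rm(A1)} holds, $M$ and $M_T$ do not depend on $t$, and $\qv{(\wdh Q(s,0)+2M(s))x,x}\ge0$ and $\qv{(\wdh F(0)+2M_T)x,x}\ge0$ for all $s$ and $x$.
\item[\rm(ii)] For a continuous log-convex $\lambda:[0,T]\to(0,\infty)$, the weights are $\zeta(s,t)=\lambda(s-t)\zeta_0(s)$ for $\zeta=Q,\bar Q,R$ and $\zeta(t)=\lambda(T-t)\zeta_0$ for $\zeta=F,\bar F$. The operators $\bar S,\bar G$ do not depend on $t$, $\qv{\bar F_0\bar Gx,x}\le0$ for all $x$, and $\bar Q_0\bar S$ is self-adjoint with $-\sigma\bar Q_0\le\bar Q_0\bar S\le0$, where $\sigma\ge0$ and
\begin{equation}\label{disc}
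\sigma\Big(\frac{\sqrt{\lambda(0)\lambda(T)}}{\lambda(T/2)}-1\Big)\le2 .
\end{equation}
\end{itemize}
\end{cor}

For hyperbolic discounting, $\lambda(\tau)=1/(1+k\tau)$ with $k>0$, and for $\bar S=-\sigma I$ and $\bar G=-\sigma'I$, condition \eqref{disc} reads
\[
\sigma\le\frac{4\sqrt{1+kT}}{(\sqrt{1+kT}-1)^2},
\]
and $\sigma'\ge0$ is arbitrary. This includes the model example of \cite[Remark 2.2]{Qia26}. For instance, $kT=3$ allows every $\sigma\le8$, whatever the state equation. We do not claim that \eqref{disc} is optimal for a given discount function.

The last result applies on both sides of the threshold and needs no sign condition.

\begin{theorem}\label{thm:generic}
Suppose that {\rm(A1)} holds and that, for a.e.\ $s$, the operator $e^{hA}B(s)$ is compact for all $h>0$. Then the game with interaction operators $(\mu\bar S,\mu\bar G)$ is well posed for all $\mu\in\rr$ outside a set that has no finite accumulation point and does not contain $0$.
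\end{theorem}

The compactness condition holds if $H$ or $U$ is finite-dimensional, or if the semigroup is compact, as for the Dirichlet heat equation on a bounded domain.

\begin{rem}
Hypothesis (H3) depends on the dynamics, and a particular game may satisfy it without satisfying (A2). The two regimes singled out in \cite{Qia26}, a sufficiently short horizon and a sufficiently weak coupling, follow under (A1) alone from Proposition~\ref{prop:red} and \eqref{K-norm} below.
\end{rem}

\section{The Representative Agent}\label{sec:agent}
In this section we fix a flow $y\in\CY$, a strategy $(\Theta,\Phi)$, and functions $N,N_T$ in \eqref{qg}.

\subsection{A Cost Identity}
For a fixed strategy, \eqref{eq-Ga} and \eqref{eq-ga}, with $y$ in place of $z$, are linear. Picard iteration gives unique bounded mild solutions $\Ga(s,t)\in\bS(H)$ and $\ga(s,t)\in H$, strongly continuous in $s$. Since the data are uniformly continuous, Gronwall's inequality yields
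\begin{equation}\label{mod}
|\Ga(s,t)-\Ga(s,t')|+|\ga(s,t)-\ga(s,t')|\le w(|t-t'|),\qquad t,t'\le s .
\end{equation}
In particular, $\Ga(s,s)$ and $\ga(s,s)$ are strongly continuous. Define
\begin{align*}
\chi(s,t)&:=\qv{N_T(t)y(T),y(T)}+\int_s^T\big[\qv{N(r,t)y,y}+\qv{K(r,t)\Phi,\Phi}+2\qv{\ga(r,t),B\Phi}\big]dr,\\
V(s,t;x)&:=\qv{\Ga(s,t)x,x}+2\qv{\ga(s,t),x}+\chi(s,t),\\
\ell(s,t;x,u)&:=q(s,t;x,y(s))+\qv{R(s,t)u,u},\\
\CE(s,t;x)&:=K(s,t)(\Phi(s)-\Theta(s)x)+L(s,t)x+B(s)^*\ga(s,t).
\end{align*}
Then $V(T,t;x)=g(t;x,y(T))$, and by \eqref{mod},
\begin{equation}\label{mod-E}
|\CE(s,t;x)-\CE(s,s;x)|\le w(s-t)(1+|x|).
\end{equation}

\begin{lem}\label{lem:ito}
Let $t\le s_0\le s_1\le T$, let $X$ solve \eqref{see} on $[s_0,s_1]$ with control $u$, and set $v:=u+\Theta X-\Phi$. Then
\begin{multline}\label{ito}
\EE_{s_0}\Big[V(s_1,t;X(s_1))+\int_{s_0}^{s_1}\ell(s,t;X,u)\,ds\Big]\\
=V(s_0,t;X(s_0))+\EE_{s_0}\int_{s_0}^{s_1}\big[\qv{K(s,t)v,v}+2\qv{\CE(s,t;X),v}\big]ds .
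\end{multline}
\end{lem}
\begin{proof}
Suppose first that $A$ is bounded. By It\^o's product rule, the drift of $V(s,t;X(s))+\int_{s_0}^s\ell\,dr$ is the value at $(X(s),u(s))$ of
\[
\partial_sV(s,t;x)+2\qv{\Ga x+\ga,(A+A_1)x+Bu}+\qv{\Ga(Cx+Du),Cx+Du}+\ell(s,t;x,u).
\]
At $u=\Phi-\Theta x$ this expression vanishes: its quadratic, linear, and constant parts in $x$ vanish by \eqref{eq-Ga}, \eqref{eq-ga}, and the definition of $\chi$, respectively. The terms that depend on $u$ are $\qv{Ku,u}+2\qv{Lx+B^*\ga,u}$. Expanding around $\Phi-\Theta x$, we see that the drift equals $\qv{Kv,v}+2\qv{\CE,v}$. The stochastic integral is a martingale because $\EE\sup_s|X(s)|^2<\infty$. This proves \eqref{ito}.

In general, replace $A$ by its Yosida approximations $A_n$ in \eqref{see} and in the two linear equations, keeping $\Theta,\Phi,y,u$, and $X(s_0)$ fixed. The operators $e^{sA_n}$ and $e^{sA_n^*}$ are uniformly bounded on $[0,T]$ and converge strongly to $e^{sA}$ and $e^{sA^*}$. The Picard series for $\Ga_n(s,t)x$ and $\ga_n(s,t)$ are dominated by convergent series independent of $n$, and they converge term by term by dominated convergence. Hence $\Ga_n\to\Ga$ strongly and $\ga_n\to\ga$, pointwise and boundedly. Moreover, $\sup_s\EE|X_n(s)-X(s)|^2\to0$ by dominated convergence and Gronwall's inequality. Both sides of \eqref{ito} therefore converge in $L^1(\Omega)$.
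\end{proof}

Taking $v=0$ and $s_1=T$ gives, for $x\in H$,
\begin{equation}\label{rep}
V(s,t;x)=\EE\Big[\int_s^T\ell(r,t;\wdh X,\wdh u)\,dr+g(t;\wdh X(T),y(T))\Big],
\end{equation}
where the closed-loop pair $(\wdh X,\wdh u)$ starts from $(s,x)$ and does not depend on $t$. The case $y=0$, $\Phi=0$ shows that $\Ga\ge0$, so that $K\ge\dl I$. It also shows that $\Ga(s,t)$ is nondecreasing in $t$ under (A1).

\subsection{Characterization of Equilibria}
The sufficiency part of the next result follows \cite[Proposition 6.1]{Qia26}. Converses of this kind for finite-dimensional control problems appear in \cite{CCPW21,LM24}.

\begin{prop}\label{prop:char}
The inequality \eqref{eq-J}, with $y$ in place of $z$, holds for all $t,x,u$ if and only if \eqref{def-Th} and \eqref{def-Ph} hold for a.e.\ $s$.
\end{prop}
\begin{proof}
The two relations say that $\CE(s,s;\cdot)=0$. Let $X$ be the state under $u$ from $(t,x)$ and $v=u+\Theta X-\Phi$. The cost built from $\ell$ and $g$ differs from $2J^y$ by a term independent of the control. Hence Lemma~\ref{lem:ito} gives
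\begin{equation}\label{spike}
2\big[J^y(t,x;u^\e)-J^y(t,x;\wdh u)\big]=\EE_t\int_t^{t+\e}\big[\qv{K(s,t)v,v}+2\qv{\CE(s,t;X),v}\big]ds .
\end{equation}
Suppose that $\CE(s,s;\cdot)=0$ a.e. The integrand is at least $-\dl^{-1}|\CE(s,t;X)|^2$. By \eqref{mod-E}, the right-hand side is at least $-c\,\e\,w(\e)^2\big(1+|x|^2+\EE_t\int_t^T|u|^2ds\big)$, and \eqref{eq-J} follows.

Conversely, fix $x\in H$ and $v_0\in U$, and let $u$ be the control generated from $(t,x)$ by the strategy $(\Theta,\Phi+v_0)$. Then $v\equiv v_0$, and $\EE X(s)\to x$ as $s\downarrow t$. By \eqref{mod} and \eqref{mod-E}, the right-hand side of \eqref{spike} equals $\int_t^{t+\e}f(s)ds+o(\e)$, where
\[
f(s):=\qv{K(s,s)v_0,v_0}+2\qv{\CE(s,s;x),v_0}.
\]
Thus $f\ge0$ at its Lebesgue points. Letting $(x,v_0)$ range over a countable dense set, we find that for a.e.\ $s$ the inequality $f(s)\ge0$ holds for all $(x,v_0)$. This forces $\CE(s,s;\cdot)=0$.
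\end{proof}

\subsection{The Comparison Inequality}
\begin{lem}\label{lem:comp}
Suppose that $\ell(s,t;x,u)$ and $g(t;x,y(T))$ are nondecreasing in $t$, and that \eqref{def-Th} and \eqref{def-Ph} hold a.e.\ on $[t_0,T]$. Let $x\in H$ and $u\in\CU[t_0,T]$, and let $X$ be the state under $u$ from $(t_0,x)$. Then
\begin{equation}\label{comp}
V(t_0,t_0;x)+\dl\,\EE\int_{t_0}^T|u+\Theta X-\Phi|^2ds\le\EE\Big[\int_{t_0}^T\ell(s,s;X,u)\,ds+g(T;X(T),y(T))\Big].
\end{equation}
\end{lem}
\begin{proof}
By \eqref{rep}, $V(s,t;x)$ is nondecreasing in $t$. Let $t_0<t_1<\dots<t_n=T$ have mesh $h$, and put $v=u+\Theta X-\Phi$. Apply \eqref{ito} on $[t_k,t_{k+1}]$ with $t=t_k$. Using $K\ge\dl I$, $\CE(s,s;\cdot)=0$, and \eqref{mod-E}, and then monotonicity in $t$, we obtain
\begin{align*}
&\EE V(t_k,t_k;X(t_k))+\EE\int_{t_k}^{t_{k+1}}\big[\dl|v|^2-2w(h)(1+|X|)|v|\big]ds\\
&\qquad\le\EE\Big[V(t_{k+1},t_k;X(t_{k+1}))+\int_{t_k}^{t_{k+1}}\ell(s,t_k;X,u)\,ds\Big]\\
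&\qquad\le\EE\Big[V(t_{k+1},t_{k+1};X(t_{k+1}))+\int_{t_k}^{t_{k+1}}\ell(s,s;X,u)\,ds\Big].
\end{align*}
Sum over $k$ and let $h\to0$.
\end{proof}

The next result is due to Dou and L\"u \cite{DL20}. We include a short proof, along the lines of \cite{MW24}, to keep the paper self-contained.

\begin{prop}\label{prop:ric}
Under {\rm(A1)}, the Riccati equation has a unique mild solution.
\end{prop}
\begin{proof}
Take $y=0$ and $\Phi=0$, so that $\ga=0$ and $\chi=0$. For $u=0$, the right-hand side of \eqref{comp} is at most $c_0|x|^2$, with $c_0$ independent of $t_0$ and $\Theta$. Suppose that $\Theta$ has been defined on $[t_0,T]$ so that \eqref{def-Th} holds there; we begin with $t_0=T$. Since $\Ga(s,t)$ depends only on the values of $\Theta$ on $[s,T]$, Lemma~\ref{lem:comp} gives
\begin{equation}\label{c0}
0\le\Ga(t_0,t)\le\Ga(t_0,t_0)\le c_0I,\qquad t\le t_0 .
\end{equation}
Let $c_1:=c_0\sup_{s\le T}|e^{sA}|^2$ and $I_h:=[(t_0-h)^+,t_0]$. Let $\mathcal B$ be the set of strongly continuous $P:I_h\to\bS^+(H)$ with $|P|_\infty\le c_1+1$, which is complete in the supremum norm. For $P\in\mathcal B$, extend $\Theta$ to $I_h$ by
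\[
\Theta_P:=(R(s,s)+D^*PD)^{-1}(B^*P+D^*PC),
\]
and let $\Ga_P\ge0$ be the corresponding solution of \eqref{eq-Ga}. Since $R\ge\dl I$, the map $P\mapsto\Theta_P$ is bounded and Lipschitz on $\mathcal B$. Restart the mild equation at $t_0$. By \eqref{c0} and Gronwall's inequality, for $s\in I_h$ and $t\le s$,
\[
|\Ga_P(s,t)|\le(c_1+ch)e^{ch},\qquad|\Ga_P(s,t)-\Ga_{P'}(s,t)|\le ch\,|P-P'|_\infty,
\]
with $c$ independent of $t_0$ and $h$. For a small $h$ independent of $t_0$, the map $P\mapsto(\Ga_P(s,s))_{s\in I_h}$ is therefore a contraction of $\mathcal B$. Its fixed point extends the solution to $I_h$, and finitely many steps cover $[0,T]$.

If $\Ga^1,\Ga^2$ are two solutions, the same estimates give
\[
|\Ga^1(s,s)-\Ga^2(s,s)|\le c\int_s^T|\Theta^1-\Theta^2|\,dr\le c\int_s^T|\Ga^1(r,r)-\Ga^2(r,r)|\,dr .
\]
Hence $\Theta^1=\Theta^2$ and $\Ga^1=\Ga^2$.
\end{proof}

\section{Existence and Uniqueness of the Equilibrium}\label{sec:exist}
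\subsection{The Response Operator}
Assume (A1), and let $\Ga$ and $\Theta$ be given by Proposition~\ref{prop:ric}. For $y\in\CY$ and $\Phi\in L^\infty([0,T];U)$, the solution of \eqref{eq-ga} with $y$ in place of $z$ is linear in $(y,\Phi)$. By Gronwall's inequality,
\[
|\ga(s,t)|\le c\,(|M|_\infty+|M_T|_\infty)|y|_\infty+c\int_s^T|\Phi(r)|\,dr .
\]
Thus \eqref{def-Ph} is a linear backward Volterra equation for $\Phi$. Its Neumann series converges, so it has a unique solution $\Phi^y$, which is linear in $y$. We define $\CK y:=m$, where $m$ is the mild solution of
\[
\dot m=(A+A_\Theta)m+B\Phi^y,\qquad m(0)=0 .
\]
Then $\CK$ is a bounded linear operator on $\CY$, and
\begin{equation}\label{K-norm}
|\CK y|_\infty\le c\int_0^T|\Phi^y|\,ds\le c\,T\,(|M|_\infty+|M_T|_\infty)\,|y|_\infty .
\end{equation}
The constants here do not depend on $\bar S,\bar G$ and stay bounded as $T\to0$. Let $z^0$ be the solution of \eqref{eq-z} with $\Phi=0$.

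\begin{prop}\label{prop:red}
Assume {\rm(A1)} and fix $z_0\in H$. The closed-loop equilibria with initial mean $z_0$ and the mild solutions of the forward-backward system are both in one-to-one correspondence, through $\Phi=\Phi^z$, with the solutions $z\in\CY$ of
\begin{equation}\label{fix}
(I-\CK)z=z^0 .
\end{equation}
In particular, the game is well posed if $I-\CK$ is invertible.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:char}, a strategy is an equilibrium exactly when it comes from mild solutions of the Riccati equation and the forward-backward system. Proposition~\ref{prop:ric} determines $\Theta$. Equations \eqref{eq-ga} and \eqref{def-Ph} say that $\Phi=\Phi^z$, and \eqref{eq-z} then says that $z=z^0+\CK z$. Finally, $\Phi$ determines $z$ by \eqref{eq-z}.
\end{proof}

\subsection{A Uniform Estimate}
\begin{prop}\label{prop:est}
Under {\rm(A1)} and {\rm(A2)}, there is $c>0$ such that
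\begin{equation}\label{apriori}
|y|_\infty\le c\,|(I-\mu\CK)y|_\infty\qquad\text{for all }y\in\CY,\ \mu\in[0,1].
\end{equation}
\end{prop}
\begin{proof}
\textbf{Step 1.} We claim that, for $\mu\in[0,1]$ and $x\in H$,
\begin{equation}\label{concave}
q(s,s;ax,\mu x)\le q(s,0;x,\mu x),\qquad g(T;ax,\mu x)\le g(0;x,\mu x).
\end{equation}
The function $\mu\mapsto q(s,0;x,\mu x)-q(s,s;ax,\mu x)$ is a polynomial of degree at most two. Its coefficient of $\mu^2$ is $q(s,0;0,x)-q(s,s;0,x)\le0$, so it is concave. It is nonnegative at $\mu=0$ by \eqref{A2a} and at $\mu=1$ by \eqref{A2b}, and hence on $[0,1]$. The same argument applies to $g$.

\smallskip\noindent
\textbf{Step 2.} Set $\Phi:=\Phi^{\mu y}$ and $m:=\mu\CK y$. We apply Section~\ref{sec:agent} with the flow $\mu y$. Let $(X,u)$ be the closed-loop pair of $(\Theta,\Phi)$ with $X(0)=0$, so that $\EE X=m$. By \eqref{rep},
\[
V(0,0;0)=\EE\Big[\int_0^T\big(q(s,0;X,\mu y)+\qv{R(s,0)u,u}\big)ds+g(0;X(T),\mu y(T))\Big].
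\]
Since the initial state is zero, the control $au$ produces the state $aX$, and
\[
au+\Theta(aX)-\Phi=(a-1)\Phi .
\]
Lemma~\ref{lem:comp}, applied to $au$, therefore gives
\begin{multline*}
V(0,0;0)+\dl(1-a)^2\int_0^T|\Phi|^2ds\\
\le\EE\Big[\int_0^T\big(q(s,s;aX,\mu y)+a^2\qv{R(s,s)u,u}\big)ds+g(T;aX(T),\mu y(T))\Big].
\end{multline*}
Subtract the formula for $V(0,0;0)$ and write $X=m+\widetilde X$. The terms linear in $\widetilde X$ have mean zero. The terms quadratic in $\widetilde X$ or $u$ have coefficients $a^2\wdh Q(s,s)-\wdh Q(s,0)$, $a^2\wdh F(T)-\wdh F(0)$, and $a^2R(s,s)-R(s,0)$, which are nonpositive by \eqref{A2a}. Hence
\begin{multline}\label{key}
\dl(1-a)^2\int_0^T|\Phi|^2ds\le\int_0^T\big[q(s,s;am,\mu y)-q(s,0;m,\mu y)\big]ds\\
+g(T;am(T),\mu y(T))-g(0;m(T),\mu y(T)).
\end{multline}

\smallskip\noindent
\textbf{Step 3.} Put $f:=(I-\mu\CK)y$ and substitute $y=m+f$ in \eqref{key}. The terms that do not contain $f$ have a nonpositive sum by \eqref{concave}. The remaining terms are bounded by $c|f|_\infty(|m|_\infty+|f|_\infty)$. Since $a\ne1$, the first inequality in \eqref{K-norm} yields
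\[
|m|_\infty^2\le c\int_0^T|\Phi|^2ds\le c\,|f|_\infty\big(|m|_\infty+|f|_\infty\big),
\]
with $c$ independent of $y$ and $\mu$. Thus $|m|_\infty\le c|f|_\infty$, and \eqref{apriori} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use the method of continuity. If $I-\mu_0\CK$ is invertible for some $\mu_0\in[0,1]$, its inverse has norm at most the constant $c$ in \eqref{apriori}. Then $I-\mu\CK$ is invertible whenever $c\,|\mu-\mu_0|\,|\CK|<1$. Starting from $\mu_0=0$, we reach $\mu=1$ in finitely many steps. Proposition~\ref{prop:red} completes the proof.
\end{proof}

\subsection{Verification of (A2)}
\begin{prop}\label{prop:verify}
If \eqref{threshold} holds, every game in $\SG(\kappa,\theta_-,\theta_+)$ satisfies {\rm(A1)} and {\rm(A2)}.
\end{prop}
\begin{proof}
(A1) follows from (G1). Choose $N=\bar S^*\bar Q\bar S$ and $N_T=\bar G^*\bar F\bar G$. Then
\[
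q(s,t;x,y)=\qv{Q(s,t)x,x}+\qv{\bar Q(s,t)(x-\bar S(s)y),x-\bar S(s)y}
\]
is nondecreasing in $t$, and so is $g$. Put $\beta:=\sqrt\kappa$ and define $a<1$ by
\[
1-a=(1-\theta_+)(1+\beta^{-1}).
\]
By \eqref{threshold}, every $\theta\in[\theta_-,\theta_+]$ satisfies $(1-\theta)(1-\beta^{-1})\le1-a\le(1-\theta)(1+\beta^{-1})$. Equivalently,
\begin{equation}\label{scalar}
\kappa(a-\theta)^2\le(1-\theta)^2,\qquad\theta\in[\theta_-,\theta_+].
\end{equation}
The case $\theta=0$ gives $\kappa a^2\le1$, which together with (G1) proves \eqref{A2a}.

Fix $s$ and write $S=\bar S(s)$, $[x,x']=\qv{\bar Q(s,s)x,x'}$, and $\|x\|^2=[x,x]$. Let $\theta_0$ be the midpoint and $d$ the half-length of $[\theta_-,\theta_+]$. By (G2), $S$ is symmetric for $[\cdot,\cdot]$ and $|[(S-\theta_0)x,x]|\le d\|x\|^2$. Polarization gives $|[(S-\theta_0)x,x']|\le d\|x\|\|x'\|$, and hence $\|(S-\theta_0)x\|\le d\|x\|$. Thus $S$ induces a self-adjoint operator with spectrum in $[\theta_-,\theta_+]$ on the completion of $H/\{\|x\|=0\}$. By \eqref{scalar} and the spectral theorem, $\kappa\|(a-S)x\|^2\le\|(1-S)x\|^2$. Consequently,
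\[
q(s,s;ax,x)=a^2\qv{Q(s,s)x,x}+\|(a-S)x\|^2\le\kappa^{-1}q(s,s;x,x)\le q(s,0;x,x).
\]
The same argument with $\bar F(T)$ and $\bar G$ proves the second inequality in \eqref{A2b}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (i), (A2) holds with $a=0$, $N=0$, and $N_T=0$.

In case (ii), multiply all five weights by $1/\lambda(T-t)$. This multiplies $J^y(t,\cdot\,;\cdot)$, $\Ga(\cdot,t)$, and $\ga(\cdot,t)$ by the same positive factor and leaves \eqref{def-Th} and \eqref{def-Ph} unchanged, so it does not affect well-posedness. The running weights now carry the factor $\tilde\lambda(s,t)=\lambda(s-t)/\lambda(T-t)$. By log-convexity, $\tilde\lambda$ is nondecreasing in $t$ and
\[
1\le\frac{\tilde\lambda(s,s)}{\tilde\lambda(s,0)}=\frac{\lambda(0)\lambda(T)}{\lambda(s)\lambda(T-s)}\le\frac{\lambda(0)\lambda(T)}{\lambda(T/2)^2}=:\kappa .
\]
Condition \eqref{disc} is \eqref{threshold} with $\theta_-=-\sigma$ and $\theta_+=0$. The proof of Proposition~\ref{prop:verify} thus gives all the conditions on the running cost, with $a=-\kappa^{-1/2}$. The terminal weights are now the constants $F_0,\bar F_0$. With $N_T=0$, the form $g$ is independent of $t$, and
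\[
g(0;x,x)-g(T;ax,x)=(1-a^2)\qv{(F_0+\bar F_0)x,x}-2(1-a)\qv{\bar F_0\bar Gx,x}\ge0 .
\]
Since also $a^2\le1$, Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{The Compact Case}
\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Define $\CJ:L^2([0,T];U)\to\CY$ by $(\CJ\varphi)(s)=\int_0^se^{(s-r)A}B(r)\varphi(r)\,dr$. We first show that $\CJ$ is compact. Let $\Pi_n$ be finite-rank orthogonal projections converging strongly to $I$. For $h\in(0,T)$, put
\[
(\CJ_{h,n}\varphi)(s):=\int_0^{(s-h)^+}e^{(s-h-r)A}\,\Pi_n\,e^{hA}B(r)\varphi(r)\,dr .
\]
The map $\tau\mapsto e^{\tau A}\Pi_n$ is norm continuous, so the image of the unit ball under $\CJ_{h,n}$ is equicontinuous. Its values lie in a fixed multiple of the closed convex hull of the compact set $\{e^{\tau A}\Pi_nx:\tau\in[0,T],\ |x|\le1\}$. Hence $\CJ_{h,n}$ is compact by the Arzel\`a--Ascoli theorem. Moreover,
\[
|\CJ-\CJ_{h,n}|^2\le c\,h+c\int_0^T|(I-\Pi_n)e^{hA}B(r)|^2dr .
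\]
The integral tends to zero as $n\to\infty$, because $e^{hA}B(r)$ is compact for a.e.\ $r$. Letting $h\to0$ shows that $\CJ$ is compact.

The function $m=\CK y$ solves the Volterra equation $m(s)=(\CJ\Phi^y)(s)+\int_0^se^{(s-r)A}A_\Theta m\,dr$, whose solution operator is bounded on $\CY$. Therefore $\CK$ is compact. Replacing $(\bar S,\bar G)$ by $(\mu\bar S,\mu\bar G)$ leaves $\Theta$ unchanged and replaces $\CK$ by $\mu\CK$. The spectrum of a compact operator can accumulate only at $0$, so $I-\mu\CK$ fails to be invertible for only finitely many $\mu$ in each bounded interval. The result follows from Proposition~\ref{prop:red}.
\end{proof}

\section{Sharpness of the Threshold}\label{sec:sharp}
Throughout this section \eqref{threshold} fails. Put $\beta:=\sqrt\kappa$ and $\varrho_\pm:=1-\theta_\pm$. Then $\kappa>1$, $\varrho_->\varrho_+>0$, and
\begin{equation}\label{eta}
\eta:=(\kappa-1)\beta\,\big[(\beta-1)\varrho_--(\beta+1)\varrho_+\big]>0 .
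\end{equation}
We first construct a sequence of weights and then realize it in a game.

\subsection{A Matrix Construction}
Let $e_1,\dots,e_n$ be the standard basis of $\rr^n$.

\begin{lem}\label{lem:matrix}
There exist $n$, a number $\nu>0$, a unit vector $\xi\in\rr^n$, and positive definite symmetric matrices $\sF_k^\pm$, $1\le k\le n$, such that
\begin{gather}
\sF_1^\pm\le\sF_2^\pm\le\dots\le\sF_n^\pm\le\kappa\,\sF_1^\pm,\label{m1}\\
\qv{(\sF_k^++\sF_k^-)e_j,e_k}=0\qquad(1\le j<k\le n),\label{m2}\\
\qv{(\nu I+\varrho_+\sF_k^++\varrho_-\sF_k^-)\xi,e_k}=0\qquad(1\le k\le n).\label{m3}
\end{gather}
\end{lem}
\begin{proof}
\textbf{Step 1 (A nearly symmetric triangular matrix).} For $n\ge2$, let $h_n=\sum_{k=1}^{n-1}1/k$ and $\xi=n^{-1/2}(1,\dots,1)$. Define
\[
\sZ_{ij}:=\frac1{h_n(i-j)}\quad(i>j),\qquad\sZ_{ij}:=0\quad(i\le j).
\]
The entries are nonnegative and all row and column sums are at most $1$, so $|\sZ|\le1$. The matrix $h_n(\sZ-\sZ^*)$ is a finite section of the Toeplitz matrix with symbol $\sum_{k\ne0}e^{\mathrm ik\omega}/k=\mathrm i(\pi-\omega)$, $0<\omega<2\pi$. Its norm is therefore at most $\pi$, which is Hilbert's inequality. Also,
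\[
\qv{\sZ\xi,\xi}=\frac1{nh_n}\sum_{k=1}^{n-1}\frac{n-k}k\ge1-\frac1{h_n}.
\]
It follows that
\begin{equation}\label{Z}
|\sZ-\sZ^*|\le\frac\pi{h_n},\qquad|\sZ\xi-\xi|^2\le\frac2{h_n},\qquad|\sZ^*\xi-\xi|^2\le\frac2{h_n}.
\end{equation}
Below, $o(1)$ denotes a vector or matrix whose norm tends to zero as $n\to\infty$.

\smallskip\noindent
\textbf{Step 2 (An approximate solution).} Let $\sW_k$ be the diagonal matrix whose $i$th entry is $\kappa$ for $i\le k$ and $1$ for $i>k$. Set
\[
\sY_\pm:=\sqrt{\beta\mp1}\,(\beta\sZ\pm\sZ^*),\qquad\sP_k^\pm:=\sY_\pm^*\sW_k\sY_\pm .
\]
Then $0\le\sP_1^\pm\le\dots\le\sP_n^\pm\le\kappa\sP_1^\pm$. The vector $\sZ e_k$ is supported on the indices $i>k$, and $\sZ^*e_k$ on the indices $i<k$. Hence
\begin{equation}\label{col}
\sW_k\sY_\pm e_k=\sqrt{\beta\mp1}\,(\beta\sZ\pm\kappa\sZ^*)e_k=\kappa\sY_\pm e_k-(\kappa-1)\beta\sqrt{\beta\mp1}\,\sZ e_k .
\end{equation}
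For $j\le k$ we have $\qv{\sZ^*e_j,\sZ e_k}=0$, and so the second form in \eqref{col} gives
\[
\qv{\sP_k^\pm e_j,e_k}=\kappa\,\qv{[\sY_\pm^*\sY_\pm-(\kappa-1)(\beta\mp1)\sZ^*\sZ]e_j,e_k}.
\]
A direct expansion shows that $\sY_+^*\sY_++\sY_-^*\sY_-=2\beta\big(\kappa\sZ^*\sZ+\sZ\sZ^*-\sZ^2-(\sZ^*)^2\big)$. Adding the two signs, we obtain
\begin{equation}\label{S}
\qv{(\sP_k^++\sP_k^-)e_j,e_k}=\qv{\sS e_j,e_k}\quad(j\le k),\qquad\sS:=2\kappa\beta\,(\sZ-\sZ^*)^*(\sZ-\sZ^*).
\end{equation}
The matrix $\sS$ is symmetric, and $\sS=o(1)$ by \eqref{Z}.

The first form in \eqref{col} gives, for every $k$,
\[
\qv{\sP_k^\pm\xi,e_k}=\qv{\sA_\pm\xi,e_k},\qquad\sA_\pm:=(\beta\mp1)(\beta\sZ^*\pm\kappa\sZ)(\beta\sZ\pm\sZ^*).
\]
By \eqref{Z} and $|\sZ|\le1$,
\[
\sA_\pm\xi=(\beta\mp1)(\beta\pm\kappa)(\beta\pm1)\xi+o(1)=(\kappa-1)\beta(1\pm\beta)\xi+o(1).
\]
In view of \eqref{eta}, this means that
\begin{equation}\label{approx}
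\eta\xi+\varrho_+\sA_+\xi+\varrho_-\sA_-\xi=o(1).
\end{equation}

\smallskip\noindent
\textbf{Step 3 (Removing the errors).} Fix $\alpha>0$, independent of $n$, such that $\nu:=\eta-\alpha(\varrho_++\varrho_-)>0$. Define
\[
d:=-\frac{\eta\xi+\varrho_+\sA_+\xi+\varrho_-\sA_-\xi-\varrho_+\sS\xi}{\varrho_--\varrho_+},\qquad\sE:=d\xi^*+\xi d^*-\qv{d,\xi}\xi\xi^* .
\]
Then $\sE$ is symmetric, $\sE\xi=d$, and $|\sE|\le3|d|\to0$ by \eqref{approx}. Choose $n$ so large that $|\sS|+|\sE|<\alpha$, and set
\[
\sF_k^+:=\sP_k^++(\alpha I-\sS-\sE),\qquad\sF_k^-:=\sP_k^-+(\alpha I+\sE).
\]
The matrices in parentheses are positive definite and independent of $k$, which gives \eqref{m1}. Since $\sF_k^++\sF_k^-=\sP_k^++\sP_k^--\sS+2\alpha I$, \eqref{m2} follows from \eqref{S}. Finally, the left-hand side of \eqref{m3} is the $k$th coordinate of
\[
\eta\xi+\varrho_+\sA_+\xi+\varrho_-\sA_-\xi-\varrho_+\sS\xi+(\varrho_--\varrho_+)\sE\xi,
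\]
and this vector is zero by the choice of $d$.
\end{proof}

\subsection{The Game}
Given $T>0$, take the objects of Lemma~\ref{lem:matrix}. Put $\tau:=T/(2n-1)$ and $I_k:=[(2k-2)\tau,(2k-1)\tau]$ for $1\le k\le n$. Let $H=\rr^n\times\rr^n$, $U=\rr$, and $b_k:=(e_k,e_k)$. Set $A,A_1,C,D,Q,\bar Q,\bar S,F$ equal to zero, and let
\[
R\equiv\nu\tau,\qquad\bar G=\operatorname{diag}(\theta_+I,\theta_-I),\qquad B=b_k\ \text{ and }\ \bar F=\bar F_k:=\operatorname{diag}(\sF_k^+,\sF_k^-)\ \text{ on }I_k .
\]
On the gaps between the intervals $I_k$, let $B=0$ and interpolate $\bar F$ linearly. By \eqref{m1}, this game belongs to $\SG(\kappa,\theta_-,\theta_+)$. In particular it satisfies (A1), so $\Ga$, $\Theta$, and $\CK$ are defined.

\begin{prop}\label{prop:counter}
This game has infinitely many closed-loop equilibria for $z_0=0$, and none for $z_0$ outside a proper subspace of $H$.
\end{prop}
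\begin{proof}
The equations now read
\begin{equation}\label{ex-eq}
\partial_s\Ga=\Ga B\Theta+\Theta^*B^*\Ga-R\,\Theta^*\Theta,\qquad\partial_s\ga=\Theta^*B^*\ga-(\Ga B-R\,\Theta^*)\Phi,
\end{equation}
with $R\,\Theta(s)=B^*\Ga(s,s)$ and $R\,\Phi(s)=-B^*\ga(s,s)$. Thus $\Theta$ vanishes on the gaps. The cost is the same for all $t\in I_k$, so $\Ga(s,t)$ and $\ga(s,t)$ do not depend on $t\in I_k\cap[0,s]$.

\smallskip\noindent
\textbf{Step 1.} We show by backward induction on $k$ that
\begin{equation}\label{noreact}
\Theta(s)b_j=0\qquad(s\in I_k,\ j<k).
\end{equation}
Assume this for all indices larger than $k$, and fix $j<k$ and $t\in I_k$. To the right of $I_k$ we have $\Theta b_j=\Theta b_k=0$. By \eqref{ex-eq}, $\qv{\Ga(s,t)b_j,b_k}$ is constant there. Its value at the right endpoint of $I_k$ is thus $\qv{\bar F_kb_j,b_k}$, which is zero by \eqref{m2}. On $I_k$, the matrix $P(s)=\Ga(s,s)$ solves $\dot P=R^{-1}Pb_kb_k^*P$. Hence $\psi:=\qv{Pb_j,b_k}$ solves $\dot\psi=R^{-1}\qv{Pb_k,b_k}\psi$ with zero terminal value. So $\psi=0$ on $I_k$, which is \eqref{noreact}.

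\smallskip\noindent
\textbf{Step 2.} Take $y\in\CY$ with $y(T)=(\xi,\xi)$, and let $\Phi=\Phi^y$ and $\ga$ be the corresponding solutions. Put $m:=\CK y$ and $u:=-\Theta m+\Phi$. Then $\dot m=Bu$ and $m(0)=0$, so $m(T)=(x,x)$ with $x_k=\int_{I_k}u\,ds$. By \eqref{ex-eq}, the function $p(s,t):=\Ga(s,t)m(s)+\ga(s,t)$ satisfies
\[
\partial_sp(s,t)=\Theta(s)^*\big[B^*p(s,t)+Ru(s)\big],\qquad B^*p(s,s)+Ru(s)=0 .
\]
Let $t\in I_k$. For $s\in I_k$ with $s\ge t$, the bracket vanishes because $p(s,t)=p(s,s)$. For $s$ to the right of $I_k$, we have $\Theta(s)b_k=0$. Thus $\qv{p(s,t),b_k}$ is constant in $s\in[t,T]$, and
\[
\nu\tau\,u(t)=-\qv{p(T,t),b_k}=-\qv{\bar F_k(m(T)-\bar Gy(T)),b_k}.
\]
In particular $u$ is constant on $I_k$, with $\tau u=x_k$. We conclude that
\[
\qv{(\nu I+\sF_k^++\sF_k^-)x,e_k}=\qv{(\theta_+\sF_k^++\theta_-\sF_k^-)\xi,e_k},\qquad1\le k\le n .
\]
By \eqref{m2}, this linear system for $x$ is triangular with positive diagonal. By \eqref{m3}, $x=\xi$ solves it. Therefore $(\CK y)(T)=y(T)\ne0$.

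\smallskip\noindent
\textbf{Step 3.} Since $M=0$, the function $\CK y$ depends only on $y(T)$. Step 2 then gives $\CK m=\CK y=m\ne0$. Every multiple of $m$ solves \eqref{fix} with $z_0=0$, and Proposition~\ref{prop:red} yields infinitely many equilibria.

Let $\CK_T$ be the linear map $y(T)\mapsto(\CK y)(T)$ on $H$. By Step 2, $I-\CK_T$ is singular, so its range is a proper subspace. If \eqref{fix} has a solution $z$, then $z^0(T)=(I-\CK_T)z(T)$ lies in this subspace. The map $z_0\mapsto z^0(T)$ is invertible, being the flow of a linear ordinary differential equation. Hence \eqref{fix} is solvable only for $z_0$ in a proper subspace, and Proposition~\ref{prop:red} completes the proof.
\end{proof}

Part (i) of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:verify}. Part (ii) follows from Propositions~\ref{prop:red} and~\ref{prop:counter}.

\end{document}
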